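\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Hg}{\cH_{\nabla}}
\newcommand{\Pprox}{\Phi_{\mathrm{prox}}}
\newcommand{\MC}{\textup{MC-Err}}
\newcommand{\Reg}{\textup{Regret}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
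\DeclareMathOperator{\sk}{skew}

\title{There Is No Richest Tractable Class of Deviations:\\
Incompatibility Theorems for $\Phi$-Regret and Multicalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two general methods minimize $\Phi$-regret at a $\sqrt T$ rate over high-dimensional convex sets. Reductions to online learning, such as the forecasting route of Farina and Perdomo, handle linear, low-degree, and kernel deviations. Online gradient descent handles all proximal maps. We prove that no algorithm has both guarantees. On a Euclidean ball of dimension $O(\log^3T)$, every learner has regret $\Omega(T/\log^2T)$ against either a proximal map or one fixed rotation. The bound is unconditional, allows mixed strategies, and uses an oblivious adversary. Hence the tractable classes of deviations are not closed under union, and there is no strongest tractable notion of $\Phi$-regret.

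The same obstruction governs online multicalibration, even without contexts. A moving average has error $O(\sqrt T)$ on all smooth gradient fields. Among forecasters with error $o(T/\log^2T)$ on these tests, the optimal error on linear tests in high dimension is $\Theta(T/\log T)$. Similarly, no multiclass forecaster achieves polynomial rates both for U-calibration and for one fixed linear test. Finally, we characterize the classes of linear tests that can be added to the gradient fields at quasi-polynomial cost. The upper bound is a new algorithm that uses expected variational inequalities to choose among many moving averages.
\end{abstract}

\section{Introduction}

A learner with low $\Phi$-regret would not have gained by passing its actions through any map in $\Phi$. When $\Phi$ contains every map, average regret $\eps$ takes exponentially many rounds over high-dimensional action sets \cite{DFGSZ24}. Research has therefore aimed to enlarge $\Phi$ while keeping the number of rounds polynomial. It has moved from linear maps \cite{DFFPS25,AFFLS26} to low-degree polynomials \cite{ZAT25a}, and most recently to balls in reproducing kernel Hilbert spaces \cite{FP26}.

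The last step is due to Farina and Perdomo, who reduce $\Phi$-regret to multicalibration and multicalibration to online learning. Their route composes well. Given online learners for two classes of tests, one runs an experts algorithm on top and obtains both guarantees at once. They raise the question that lies behind this whole line of work: how rich a class of deviations can be handled?

A second source of guarantees has appeared in parallel. Online gradient descent competes with the proximal map of every convex function \cite{CDLWZ25}. It never learns this class, and its regret is small because a potential function telescopes. Soleymani, Farina, and Jaillet \cite{SFJ26} point out that this guarantee is not known to be achievable by other means. A richest tractable class would have to contain the deviations handled by both methods. This leads to two questions.

\begin{enumerate}[label=(Q\arabic*)]
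\item\label{q1} Is there a richest tractable class of deviations? In particular, can one learner have both low linear swap regret and low proximal regret?
\item\label{q2} In forecasting, which tests can be added to those that a telescoping argument already controls?
\end{enumerate}

We answer \ref{q1} in the negative. We answer \ref{q2} for all symmetric classes of linear tests, up to quasi-polynomial factors, and give a necessary condition for general smooth tests.

\subsection{Background: Learning the Tests versus Telescoping}

All norms are Euclidean or operator norms. We write $\B$ for the unit ball, $\Pi_C$ for the projection onto a closed convex set $C$, and $\sk(A)=(A-A^\top)/2$.

\begin{definition}[$\Phi$-regret and multicalibration]
In decision making, the Learner picks a distribution $\mu_t$ over a compact convex set $\cZ\subset\R^d$ and then sees a loss $\ell_t\in\B$. In forecasting, it picks a distribution $\cD_t$ over a compact convex set $\cY\subseteq\B$ and then sees an outcome $y_t\in\cY$. For a deviation $\phi:\cZ\to\cZ$ and a test $h:\cY\to\R^d$, let
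\[
\Reg_T(\phi)=\sum_{t=1}^T\E_{z\sim\mu_t}\ip{\ell_t,z-\phi(z)},\qquad
\MC_T(h)=\sum_{t=1}^T\E_{p\sim\cD_t}\ip{h(p),y_t-p}.
\]
An algorithm has regret (or error) at most $b$ on a class if, for every fixed sequence and every member of the class, the expectation of this quantity is at most $b$.
\end{definition}

Our lower bounds hold for this weak requirement, and they use no contexts. Our upper bounds hold surely on every sequence, so they also hold against adaptive adversaries. We call a family of classes, one per dimension, \emph{tractable} if regret (or error) $\poly(d)\,T^{1-\alpha}$ is achievable for some constant $\alpha>0$.

\paragraph{Learning the tests.}
Linear deviations admit regret $\poly(d)\sqrt T$ with pure strategies \cite{GGM08,DFFPS25,AFFLS26}, and linear tests admit error $\poly(d)\sqrt T$ \cite{FP26}. The reduction of \cite{FP26} lets an online learner propose a test, and then forecasts from a solution of an expected variational inequality (EVI).

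\begin{fact}[\cite{ZAT25b}]\label{fact:evi}
Let $\cY$ be compact and convex, $S:\cY\to\R^d$ bounded, and $\delta>0$. There is a finitely supported distribution $\cD$ on $\cY$ with $\E_{p\sim\cD}\ip{S(p),y-p}\le\delta$ for all $y\in\cY$. One can take the uniform distribution on $O(\delta^{-2})$ iterates of projected gradient ascent along $S$.
\end{fact}

\paragraph{Telescoping.}
The proximal map of a closed proper convex function $f$ is $z\mapsto\arg\min_v\{f(v)+\frac12\|v-z\|^2\}$. By Moreau's theorem \cite{Mor65}, proximal maps are exactly the $1$-Lipschitz gradients of convex functions, and $\mathrm{id}-\phi$ is proximal whenever $\phi$ is. Let $\Pprox$ be the set of proximal maps that send $\cZ$ into $\cZ$. It contains the projections onto all nonempty closed convex subsets of $\cZ$.

\begin{fact}[\cite{CDLWZ25}]\label{fact:ogd}
For $\cZ\subseteq\B$, online gradient descent has regret at most $4\sqrt T$ on $\Pprox$.
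\end{fact}
\begin{proof}
Write $z-\phi(z)=\nabla e(z)$ with $e$ convex and $\nabla e$ $1$-Lipschitz. Let $z_{t+1}=\Pi_\cZ(z_t-\eta\ell_t)$. Since $\phi(z_{t+1})\in\cZ$, the projection inequality gives
\[
\eta\ip{\ell_t,\nabla e(z_{t+1})}\le\ip{z_t-z_{t+1},\nabla e(z_{t+1})}\le e(z_t)-e(z_{t+1}).
\]
On $\cZ$ we have $\|\nabla e\|\le2$, so $e$ varies by at most $4$. The regret is thus at most $4/\eta+\eta T$. Take $\eta=2/\sqrt T$.
\end{proof}

The counterpart for forecasting is the class of \emph{gradient tests}
\[
\Hg=\{\nabla f:\ \|\nabla f\|\le2\text{ and }\nabla f\text{ is $1$-Lipschitz on }\cY\}.
\]
For $\nabla f\in\Hg$, $\eta\in[0,1]$, and $p'=p+\eta(y-p)$, smoothness gives
\begin{equation}\label{eq:step}
\eta\ip{\nabla f(p),y-p}\le f(p')-f(p)+2\eta^2 .
\end{equation}
So the moving average $p_{t+1}=p_t+\eta(y_t-p_t)$ has error at most $4/\eta+2\eta T$ on $\Hg$, in every dimension.

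\subsection{Contributions and Techniques}

\paragraph{No Richest Class.}
Our main result is that the two methods cannot be combined.

\begin{theorem}[Informal]
On the unit ball of $\R^d$, average regret $\eps$ against all proximal maps and one fixed rotation requires $\exp(\Omega(\min\{d^{1/3},\eps^{-1/2}\}))$ rounds. With quadratic losses, projections together with one permutation of the coordinates are intractable on the simplex and on the cube.
\end{theorem}

For comparison, $\exp(\widetilde O(1/\eps))$ rounds suffice to compete with \emph{all} maps \cite{DDFG24,PR24}. Adding one linear deviation to a class with a dimension-free $\sqrt T$ rate thus makes the problem as hard as full swap regret, up to the power of $\eps$ in the exponent.

The proof plays two constraints against each other. Low proximal regret confines the Learner to the convex hull of the outcomes, or to the cone that they generate. Because future outcomes contain hidden randomness, the Learner is in effect confined to the hull of the past. We arrange that rotating any past outcome increases its inner product with the current one, at rate $\Omega(1/\log T)$. A single rotation then gains in every round.

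\paragraph{The Price of One More Test.}
For forecasting we find the exact cost.

\begin{theorem}[Informal]
In dimension $d\ge C\log^3T$, among forecasters with error $o(T/\log^2T)$ on $\Hg$, the optimal error on linear tests is $\Theta(T/\log T)$. The lower bound needs only one linear test.
\end{theorem}

The hull constraint already follows from low external regret for all proper losses. So U-calibration \cite{KPST23} is also incompatible with a single linear test.

\paragraph{Which Tests Can Be Added.}
A vector field on a convex set is a gradient exactly when its curl, the skew part of its Jacobian, vanishes. What matters here is the rank of the curl.

\begin{theorem}[Informal]
A smooth test whose curl has many large singular values at some interior point cannot be added to $\Hg$. A symmetric class of linear tests can be added within quasi-polynomially many rounds if and only if, for every $\eps$, all its curls have norm at most $\eps$ on a common subspace of codimension $\polylog(d/\eps)$.
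\end{theorem}

\subsection{Related Work}

\paragraph{$\Phi$-Regret Minimization.}
Gordon, Greenwald, and Marks \cite{GGM08} reduced $\Phi$-regret to external regret over $\Phi$. Efficient algorithms for general convex sets were given in \cite{DFFPS25,ZAT25a,AFFLS26,FP26}. Exponential lower bounds are known for the class of all maps \cite{DDFG24,PR24,DFGSZ24,ADFGSZ26}. To our knowledge, ours is the first for a union of two classes that each admit efficient $\sqrt T$ algorithms.

\paragraph{Gradient Descent.}
Ahunbay \cite{Ahu24} showed that gradient dynamics control deviations along gradient fields. Cai, Daskalakis, Luo, Wei, and Zheng \cite{CDLWZ25} introduced proximal regret, and \cite{SFJ26} studies which deviations are controlled by gradient descent and its relatives. These works analyze specific algorithms. Our lower bounds apply to every algorithm that shares the guarantee of gradient descent.

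\paragraph{High-Dimensional Calibration.}
Mixing over time scales underlies the algorithms of \cite{DDFG24,PR24,Pen25,FGMS25}; see also the harmonic weights of \cite{FM26}. Our $O(T/\log T)$ bound uses this idea. Our lower bound borrows three ingredients. Random tests that are hidden at time $t$ but detect all later outcomes come from \cite[Section~4]{Sharp27}. Embedding a tree by random vectors is used in \cite{DFGSZ24}. The dyadic factorization of the triangular matrix is standard in continual counting \cite{DNPR10}. The new steps are to combine these with a skew-symmetric form, and to show that proximal maps enforce the hull constraint.

\section{An Incompatibility Theorem for $\Phi$-Regret}

Fix an integer $L\ge1$ and a horizon $T<2^L$. Throughout the paper,
\[
m=10^6L^3,\qquad\lambda=\frac1{5L},\qquad N=20000L,\qquad\kappa=\sin\frac{2\pi}N\in\Big[\frac1{5000L},\frac\lambda{328}\Big].
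\]
On $\R^{3m}=(\R^m)^3$ define the skew-symmetric map $J(a,b,a')=(b,-a,0)$. In higher dimensions, extend $J$ by zero. The map $R=I+\kappa J+(1-\cos\frac{2\pi}N)J^2$ rotates $m$ orthogonal planes by the angle $2\pi/N$ and fixes their complement. Since $1-\cos\frac{2\pi}N\le\kappa^2$,
\begin{equation}\label{eq:rot}
\ip{Rp-p,c}\ge\kappa\ip{Jp,c}-\kappa^2\|p\|\qquad\text{whenever }\|c\|\le1.
\end{equation}

\subsection{A Hidden Ladder}

All our lower bounds on the number of rounds come from one random sequence.

\begin{lemma}\label{lem:ladder}
Let $n\ge3m$. There is a random sequence $c_1,\dots,c_T$ in the unit ball of $\R^n$ with the following property. Let $K=\conv\{c_1,\dots,c_T\}$ and $\widehat K=\{\tau c:\tau\in[1,2],\,c\in K\}$. If $p\in\R^n$ is a bounded function of $c_1,\dots,c_{t-1}$ and independent coins, then
\[
\E\ip{Jp,c_t}\ \ge\ \lambda-3\,\E\dist(p,\widehat K)\ \ge\ \lambda-3\,\E\dist(p,K).
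\]
\end{lemma}

\begin{proof}
Take the complete binary tree with leaves $0,\dots,2^L-1$. Let $A(t)$ be the set of the $L$ non-root nodes on the path to leaf $t$. Let $F(t)$ be the set of right siblings of nodes in $A(t)$. The leaves under the nodes of $F(s)$ partition $\{s+1,\dots,2^L-1\}$. Hence $|F(s)\cap A(t)|=1\{s<t\}$.

Give each node $v$ an independent vector $\gamma_v\sim\mathcal N(0,I_m/m)$, and set
\[
a_t=\frac1{\sqrt L}\sum_{v\in A(t)}\gamma_v,\qquad b_t=\frac1{\sqrt L}\sum_{v\in F(t)}\gamma_v .
\]
Then $\E\ip{b_s,a_t}=1\{s<t\}/L$. Let $(a'_t,b'_t)_t$ be an independent copy of the whole family. Padding with zeros, define
\[
c_t=\tfrac12(a_t,b_t,a'_t),\qquad g_t=(0,0,b'_{t-1}).
\]

\emph{Concentration.} Let $G$ be the event that all inner products among the vectors $a_t,b_t,a'_t,b'_t$, including squared norms, are within $0.01/L$ of their means. For two such vectors $X,Y$, write $\ip{X,Y}=\|\frac{X+Y}2\|^2-\|\frac{X-Y}2\|^2$. Each term is a multiple of a $\chi^2_m/m$ variable, and the two multipliers sum to at most $1$. Recall that $\Pr[|\chi_m^2/m-1|>x]\le2e^{-mx^2/8}$ for $x\in(0,1)$. A union bound gives
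\[
\Pr[G^c]\le16\cdot4^L\cdot4e^{-12.5L}\le\tfrac12 .
\]
The sequence in the lemma is $(c_t)$ conditioned on $G$. On $G$ we have $\|c_t\|\le1$ and $\|g_t\|^2\le1.01$.

\emph{A witness for the whole hull.} Let $w_t=J^\top c_t+g_t$. The two summands are orthogonal, so $\|w_t\|\le1.5$ on $G$. On $G$, for all $s,t\in[T]$,
\begin{align*}
\ip{w_t,c_s}&=\frac{\ip{b_s,a_t}-\ip{a_s,b_t}}4+\frac{\ip{b'_{t-1},a'_s}}2\\
&\ge\frac{1\{s<t\}-1\{s>t\}+2\cdot1\{s\ge t\}-0.04}{4L}\ \ge\ \frac{0.24}L .
\end{align*}
So $\ip{w_t,x}\ge0.24/L$ for every $x\in\widehat K$. Put $\delta=\dist(p,\widehat K)$ and $p^\circ=\Pi_{2\B}\,p$. Since $\widehat K\subseteq2\B$, we have $\|p-p^\circ\|\le\delta$. Therefore, on $G$,
\begin{equation}\label{eq:witness}
\ip{Jp,c_t}=\ip{w_t,p}-\ip{g_t,p}\ge\frac{0.24}L-3\delta-|\ip{g_t,p^\circ}| .
\end{equation}

\emph{The vector $g_t$ is hidden.} Extend the function $p$ by zero to histories on which it is undefined. No node of $F(t-1)$ lies in $A(s)$ for any $s<t$. So, before conditioning, $g_t$ is independent of $p^\circ$. It is a centered Gaussian with covariance at most $I/m$, which gives $\E|\ip{g_t,p^\circ}|\le2/\sqrt m$. Hence
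\[
\E\big[\,|\ip{g_t,p^\circ}|\ \big|\ G\big]\le4/\sqrt m\le0.04/L .
\]
Taking the expectation of \eqref{eq:witness} given $G$ proves the first inequality. The second holds because $K\subseteq\widehat K$.
\end{proof}

\subsection{Linear Losses on the Ball}

Write points of $\R^d$ as $z=(z_0,p)$ with $z_0\in\R$, and let $\phi_R(z)=(z_0,Rp)$. This rotation depends only on $L$, and the Learner knows it.

\begin{theorem}\label{thm:main}
Let $d>3m$ and $\cZ=\B$. Every learner has regret at least $10^{-6}\,T/L^2$ on $\Pprox\cup\{\phi_R\}$.
\end{theorem}

\begin{proof}
Draw $(c_t)$ from Lemma~\ref{lem:ladder} with $n=d-1$. Let $u_t=(1,c_t)$ and $\ell_t=-u_t/2$. Define the \emph{gain} of $\phi$ at $z$ in round $t$ as $\ip{u_t,\phi(z)-z}$, which is twice its contribution to the regret. We build two proximal maps. Their gains are never negative, and both are small only if $2p$ is close to $\widehat K$.

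\emph{The first map.} Let
\[
C=\{a\in\R^d:\ \ip{a,u_s}+\|a\|^2\le0\ \text{ for all }s\in[T]\},\qquad\phi_1=\mathrm{id}-\Pi_C .
\]
The set $C$ is closed and convex, so $\phi_1$ is proximal. Since $0\in C$, we have $\|\phi_1(z)\|=\dist(z,C)\le\|z\|$. Thus $\phi_1\in\Pprox$. Fix $z\in\B$ and let $a=\Pi_Cz$. The gain of $\phi_1$ is
\begin{equation}\label{eq:gain1}
-\ip{a,u_t}\ge\|a\|^2 .
\end{equation}
The point $(-\frac12,0)$ satisfies every constraint of $C$ strictly. So the KKT conditions give $z-a=\sum_s\tau_s(u_s+2a)$, with multipliers $\tau_s\ge0$ supported on tight constraints. Writing $\tau=\sum_s\tau_s$, we get
\[
z-a=\tau(u+2a)\qquad\text{for some }u=(1,c)\text{ with }c\in K .
\]
If $\tau>0$, then averaging the tight constraints gives $\ip{a,u}+\|a\|^2=0$, and so $\|u+2a\|=\|u\|\ge1$. Since $\|z-a\|\le1$, it follows that $\tau\le1$. In all cases,
\begin{equation}\label{eq:cone}
\|z-\tau u\|=(1+2\tau)\|a\|\le3\|a\| .
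\end{equation}

\emph{The second map.} Let $\phi_2\in\Pprox$ be the projection onto the cap $\{z\in\B:z_0\ge\frac12\}$, and let $\beta=\max\{\frac12-z_0,0\}$. If $\beta>0$, this map raises $z_0$ to $\frac12$ and projects $p$ onto the ball of radius $\sqrt3/2$. By concavity, $\|p\|\le\sqrt{1-z_0^2}\le\sqrt3/2+\beta/\sqrt3$, so $p$ moves by at most $\beta/\sqrt3$. The gain of $\phi_2$ is therefore at least
\begin{equation}\label{eq:gain2}
\beta-\beta/\sqrt3\ge\beta/3 .
\end{equation}

\emph{The rotation.} Let $\tau'=\max\{\tau,\frac12\}$. By \eqref{eq:cone}, $\|p-\tau c\|\le3\|a\|$ and $\tau'-\tau\le\beta+3\|a\|$. Since $2\tau'c\in\widehat K$,
\[
\dist(2p,\widehat K)\le2\|p-\tau'c\|\le12\|a\|+2\beta .
\]
Now let $z\sim\mu_t$, which is a function of $c_1,\dots,c_{t-1}$ and independent coins. Lemma~\ref{lem:ladder}, applied to $2p$, gives
\[
\E\ip{Jp,c_t}\ge\lambda/2-18\,\E\|a\|-3\,\E\beta .
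\]
Combine this with \eqref{eq:rot}, \eqref{eq:gain1}, and \eqref{eq:gain2}. The expected gains of $\phi_R,\phi_1,\phi_2$ in round $t$ sum to at least
\[
\frac{\kappa\lambda}2-\kappa^2+\E\big[\|a\|^2-18\kappa\|a\|\big]+\Big(\frac13-3\kappa\Big)\E\beta
\ \ge\ \frac{\kappa\lambda}2-82\kappa^2\ \ge\ \frac{\kappa\lambda}4\ \ge\ \frac1{10^5L^2}.
\]
Sum over $t$. For some fixed sequence $(c_t)$, one of the three maps has expected regret at least $T/(6\cdot10^5L^2)$.
\end{proof}

\begin{corollary}\label{cor:norichest}
On the ball, $\Pprox$ and the class of linear endomorphisms are both tractable, but no tractable class contains both. Average regret $\eps$ on their union requires $\exp(\Omega(\min\{d^{1/3},\eps^{-1/2}\}))$ rounds once this minimum exceeds an absolute constant.
\end{corollary}
\begin{proof}
Take the largest $L$ with $3m<d$ and $10^{-6}/L^2>\eps$. Theorem~\ref{thm:main} excludes every horizon $T<2^L$.
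\end{proof}

The corollary applies to every notion that implies linear swap regret. This includes low-degree deviations and kernel balls that contain the linear endomorphisms. It also limits what a characterization of $\Phi$-regret can look like. Linear dimension, metric entropy, and sequential Rademacher complexity all remain small under the union of two small classes. No measure with this property is polynomially equivalent to the number of rounds needed.

\subsection{Convex Losses on the Simplex and the Cube}

For convex losses $f_t$, regret is $\sum_t\E_{z\sim\mu_t}[f_t(z)-f_t(\phi(z))]$. Linear and proximal deviations each remain tractable for Lipschitz convex losses, since their algorithms play pure strategies and can be run on gradients. In this setting the incompatibility holds on the standard polytopes.

\begin{theorem}\label{thm:cube}
Let $d>(N+1)m$. Suppose $\cZ$ is invariant under coordinate permutations and contains $z^\circ+\rho(\B\cap\mathbf 1^\perp)$, where $z^\circ$ is a multiple of $\mathbf 1$. There is a coordinate permutation $\pi$ such that, for losses $\frac12\|z-y_t\|^2$ with $y_t\in\cZ$, every learner has regret at least $10^{-5}\rho^2T/L^2$ against $\pi$ or against the projection onto a convex subset of $\cZ$.
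\end{theorem}

We can take $\rho=1$ for $[-1,1]^d$ and $\rho=1/d$ for the simplex. With $d=\Theta(\log^4T)$, both bounds are $T/\polylog T$.

\begin{proof}
Let $\pi$ have $m$ cycles of length $N$ and fix the other coordinates. In each cycle, the first Fourier mode spans a plane in $\mathbf 1^\perp$ that $\pi$ rotates by $2\pi/N$. The fixed coordinates contain an $m$-dimensional subspace of $\mathbf 1^\perp$. So there is a linear isometry $U:\R^{3m}\to\mathbf 1^\perp$ with $\pi U=UR$, and hence $U^\top\pi=RU^\top$.

Let $y_t=z^\circ+\rho Uc_t$ and $K'=\conv\{y_1,\dots,y_T\}$. For $z\sim\mu_t$, put $q=U^\top z/\rho$ and $\delta=\dist(q,K)$. Then $\dist(z,K')\ge\rho\delta$ and $\|q\|\le1+\delta$. Projecting $z$ onto $K'$ lowers the loss by at least $\rho^2\delta^2/2$. Applying $\pi$ lowers it by
\[
\ip{\pi z-z,y_t}=\rho^2\ip{Rq-q,c_t}.
\]
By \eqref{eq:rot} and Lemma~\ref{lem:ladder}, the two expected improvements sum to at least
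\[
\rho^2\,\E\big[\kappa\lambda-\kappa^2-4\kappa\delta+\delta^2/2\big]\ge\rho^2(\kappa\lambda-9\kappa^2)\ge\frac{\rho^2}{5\cdot10^4L^2}.
\]
Sum over $t$ and keep the larger of the two regrets.
\end{proof}

\section{Implications for Online Multicalibration and U-Calibration}

For forecasting, the hull constraint is immediate. If $K'\subseteq\cY$ is closed and convex, then $\Pi_{K'}-\mathrm{id}=-\nabla\frac12\dist(\cdot,K')^2$ belongs to $\Hg$. The projection inequality gives
\begin{equation}\label{eq:hull}
\ip{\Pi_{K'}p-p,\ y-p}\ge\dist(p,K')^2\qquad\text{for all }y\in K'.
\end{equation}

\subsection{The Optimal Error on Linear Tests}

\begin{theorem}\label{thm:price}
Let $\cY=\B$.
\begin{enumerate}[label=(\alph*)]
\item If $d\ge3m$, every forecaster with error at most $T/(900L^2)$ on $\Hg$ has error at least $T/(10L)$ on the test $p\mapsto Jp$.
\item For all $d$ and $T\ge16$, there is an efficient forecaster with error $O(T^{3/4})$ on $\Hg$ and error $O(T/\log T)$ on $\{p\mapsto Ap:\|A\|\le1\}$.
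\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $y_t=c_t$. By \eqref{eq:hull} and Cauchy--Schwarz, $\frac1T\sum_t\E\dist(p_t,K)\le1/(30L)$. Since $\ip{Jp,p}=0$, Lemma~\ref{lem:ladder} shows that the expected error on $Jp$ is at least $T(\lambda-\frac3{30L})=T/(10L)$.

(b) Run a moving average, started at $0$, for each power of two $\eta\in[T^{-3/4},T^{-1/4}]$. There are $n\ge\lfloor\frac12\log_2T\rfloor$ of them. Let $\cD_t$ be uniform on their forecasts. By \eqref{eq:step}, the error on $\Hg$ is $O(T^{3/4})$. This covers the symmetric part of $A$.

For $\Gamma=\sk(A)$, put $w_k=\frac1n\sum_\eta\eta(1-\eta)^{k-1}$ for $k\ge1$. Let $W$ be the skew-symmetric Toeplitz matrix with $W_{ts}=w_{t-s}$ for $t>s$. The error on $\Gamma p$ is
\[
\sum_{s<t}w_{t-s}\ip{\Gamma y_s,y_t}=\frac12\sum_{s,t}W_{ts}\ip{\Gamma y_s,y_t}\le\frac12\|W\|\,T .
\]
The norm of a Toeplitz matrix is at most the supremum of its symbol, so $\|W\|\le2\sup_x|\sum_{k\ge1}w_k\sin kx|$. For $\eta\le\frac12$ and $\sin x\ne0$,
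\[
\Big|\sum_{k\ge1}\eta(1-\eta)^{k-1}\sin kx\Big|=\frac{\eta|\sin x|}{\eta^2+2(1-\eta)(1-\cos x)}\le2\min\Big\{\frac{|\sin x|}\eta,\frac\eta{|\sin x|}\Big\}.
\]
The right side sums to at most $8$ over all powers of two. So the error on $\Gamma p$ is at most $8T/n$.
\end{proof}

\subsection{Forecasting for All Decision Makers}

Let $\cY$ be the simplex on $d$ classes, with one-hot outcomes. A forecaster is \emph{U-calibrated} if it has low expected regret, relative to the best constant forecast, under every bounded proper loss. Regret $O(\sqrt{dT})$ is achievable \cite{KPST23,LSS24}. Separately, one can ensure at rate $\poly(d)\sqrt T$ that the residual for each class is uncorrelated with the forecast for each class, since these are linear tests. The two guarantees are incompatible.

\begin{corollary}
Let $d\ge n=3m+1$. There is a matrix $A$ with $\|A\|\le1$ such that every forecaster has error at least $\lambda T/(2n^2)$ on $p\mapsto Ap$, or regret at least $\lambda^2T/(72n^2)$ under a proper loss with values in $[-3,3]$. Both bounds are $\Omega(T/L^8)$.
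\end{corollary}

\begin{proof}
Let $p^\circ$ be uniform on the first $n$ classes. Let $U$ be an isometry from $\R^{3m}$ onto the zero-sum vectors supported on these classes, and let $A=UJU^\top$. Draw $y_t$ with mean $\bar y_t=p^\circ+Uc_t/n$. Put $K'=\conv\{\bar y_1,\dots,\bar y_T\}$ and $\delta_t=\dist(p_t,K')$.

The function $f=\frac12\dist(\cdot,K')^2$ is convex, so the loss $-f(p)-\ip{\nabla f(p),y-p}$ is proper. It vanishes for every forecast in $K'$. By \eqref{eq:hull}, the expected regret is at least $\frac12\sum_t\E\delta_t^2$. If this is below $\lambda^2T/(72n^2)$, then $\frac1T\sum_t\E\delta_t\le\lambda/(6n)$. Lemma~\ref{lem:ladder}, applied to $q_t=nU^\top p_t$, gives
\[
\E\ip{Ap_t,y_t-p_t}=n^{-2}\,\E\ip{Jq_t,c_t}\ge n^{-2}(\lambda-3n\,\E\delta_t).
\]
Summing over $t$ finishes the proof.
\end{proof}

\subsection{Deterministic Forecasts Bring Back Fixed Points}

The moving average is deterministic, in that each $\cD_t$ is a point mass. For such forecasters, adding one linear test to $\Hg$ already forces calibration against all smooth tests. Call $h$ \emph{regular} if $\|h\|\le1$, $\|Dh\|\le1$, and the Jacobian $Dh$ is $1$-Lipschitz.

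\begin{proposition}
Let $\cY_0=\frac12\B$. Suppose a deterministic forecaster on $\cY_0\times\cY_0$ has error at most $\eps T$ on $\Hg$ and on the test $(p,q)\mapsto(0,p-q)$. It can be converted, as a black box, into a deterministic forecaster on $\cY_0$ with error at most $(4\eps+2\sqrt\eps)T$ on all regular tests.
\end{proposition}

\begin{proof}
When it outputs $(p_t,q_t)$, forecast $p_t$ and feed it the outcome $(y_t,p_t)$. The linear test gives $\sum_t\|p_t-q_t\|^2\le\eps T$. For regular $h$, let $f(p,q)=\ip{p-q,h(p)}$. Then $\nabla f=(h(p)+Dh(p)^\top(p-q),\,-h(p))$, and $\frac14\nabla f\in\Hg$. Moreover,
\[
\ip{\nabla f(p_t,q_t),\,(y_t-p_t,\ p_t-q_t)}\ge\ip{h(p_t),y_t-p_t}-2\|p_t-q_t\| .
\]
Sum over $t$ and apply Cauchy--Schwarz.
\end{proof}

Let $F:\cY_0\to\cY_0$ be such that $F-\mathrm{id}$ is regular. Feeding $y_t=F(p_t)$ gives $\min_t\|F(p_t)-p_t\|^2\le4\eps+2\sqrt\eps$. Such a forecaster therefore computes approximate Brouwer fixed points, as weakly calibrated forecasters do \cite{KF08,HK12}.

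\section{Which Tests Are Compatible with Gradient Fields?}

We now turn to \ref{q2}. We extend the lower bound to all tests with high-rank curl, give an algorithm for curl confined to few directions, and show that the two results match for linear tests.

\subsection{High-Rank Curl Is an Obstruction}

\begin{theorem}\label{thm:curl}
Let $h$ be regular on $\cY$, and let $\cY$ contain the ball of radius $1/40$ around $p^\circ$. Suppose that $\Gamma=\sk(Dh(p^\circ))$ has at least $4m$ singular values that are at least $\sigma>0$. Then every forecaster has error at least $\frac14\big(\frac{\sigma}{40L}\big)^4T$ on $\Hg\cup\{h\}$.
\end{theorem}

\begin{proof}
By the normal form of skew-symmetric matrices, there are orthonormal vectors $e_i,f_i$ for $i\le2m$ with $\Gamma e_i=\sigma_if_i$, $\Gamma f_i=-\sigma_ie_i$, and $\sigma_i\in[\sigma,1]$. Define
\[
U(a,b,a')=\sum_{i\le m}\sqrt{\sigma/\sigma_i}\,(a_if_i+b_ie_i)+\sum_{i\le m}a'_ie_{m+i}.
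\]
Then $U^\top\Gamma U=\sigma J$, and the singular values of $U$ lie in $[\sqrt\sigma,1]$.

Let $r=\sigma\lambda/8$, $y_t=p^\circ+rUc_t$, and $K'=\conv\{y_1,\dots,y_T\}$. For $p\sim\cD_t$, let $\delta=\dist(p,K')$. Write $p-p^\circ=rUq+\xi$, with $\xi$ orthogonal to the range of $U$. Then $\|\xi\|\le\delta$ and $\dist(q,K)\le\delta/(r\sqrt\sigma)$. By skew-symmetry and Lemma~\ref{lem:ladder},
\[
\E\ip{\Gamma(p-p^\circ),y_t-p}=r^2\sigma\,\E\ip{Jq,c_t}+r\,\E\ip{\Gamma\xi,Uc_t}\ge8r^3-4r\,\E\delta .
\]

Let $h_0(p)=h(p^\circ)+(Dh(p^\circ)-\Gamma)(p-p^\circ)$. Its Jacobian is symmetric, so $-\frac12h_0\in\Hg$. By Taylor's theorem, $h(p)-h_0(p)$ differs from $\Gamma(p-p^\circ)$ by at most $\frac12(\delta+r)^2$. Since $\|y_t-p\|\le\delta+2r$ and $\delta\le2$, this changes the inner product by at most $(\delta+r)^3\le8\delta^2+4r^3$. Hence
\[
\E\ip{h(p)-h_0(p),\,y_t-p}\ge4r^3-4r\,\E\delta-8\,\E\delta^2 .
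\]
Suppose the error on $\Hg\cup\{h\}$ is at most $\eps T$, and average over $t$. The left side is then at most $3\eps$. By \eqref{eq:hull}, the average of $\E\delta^2$ is at most $\eps$. So $4r^3\le11\eps+4r\sqrt\eps$, which forces $\eps>r^4/4$.
\end{proof}

\begin{remark}[Two telescoping guarantees can also conflict]
On $\cY_0\times\cY_0$, run a moving average with step $\eta/2$ in the first block and step $\eta$ in the second. The argument for \eqref{eq:step} gives error $O(\sqrt T)$ on $\{(\frac12\nabla_pf,\nabla_qf):\nabla f\in\Hg\}$. This class contains $(p,q)\mapsto(q/2,p)$, whose curl has all singular values equal to $1/4$. So this class and $\Hg$ both have dimension-free $\sqrt T$ rates, and their union is intractable.
\end{remark}

\subsection{Choosing among Moving Averages with an EVI}

Let $\cY=\B$, let $P$ be an orthogonal projection of rank $k$, and let $\eps\in(0,\frac12]$. Let $\cH_P$ be the class of tests $h(p)=g_{Pp}(p)$, where $g_u\in\Hg$ for each $u\in P\B$, and $u\mapsto g_u(p)$ is $1$-Lipschitz for each $p$. These tests choose a gradient field after looking at $k$ coordinates of the forecast. Clearly $\Hg\subseteq\cH_P$.

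The algorithm keeps one moving average for each point of a net, and uses an EVI to keep each average near its point. Fix an $\eps$-net $V\subset P\B$ with $|V|\le(3/\eps)^k$. Let $v(q)$ be a net point nearest to $q$. Set $\eta=\eps^2$, and initialize $z_v=v$ for all $v\in V$. In round $t$:
\begin{enumerate}
\item Let $e_v=Pz_v-v$. Using Fact~\ref{fact:evi}, find a distribution over $q\in P\B$ with
\[
\E_q\ip{e_{v(q)},w-q}\le\eps^2\qquad\text{for all }w\in P\B .
\]
\item Forecast $z_v$ with probability $D_t(v)=\Pr_q[v(q)=v]$.
\item On seeing $y_t$, update $z_v\leftarrow z_v+\eta D_t(v)(y_t-z_v)$ for every $v$.
\end{enumerate}
Each round takes time polynomial in $d$, $|V|$, and $1/\eps$.

\begin{theorem}\label{thm:particles}
For $T\ge(3/\eps)^{k+3}$, this forecaster has error at most $9\eps T$ on $\cH_P$.
\end{theorem}

\begin{proof}
Let $\Psi=\sum_v\|e_v\|^2$, which starts at $0$. Let $\Delta_t=\sum_vD_t(v)\|e_v\|^2$, evaluated in round $t$. That round adds $\eta D_t(v)(Py_t-v-e_v)$ to $e_v$, and $\|Py_t-v-e_v\|\le2$. The EVI and $\|q-v(q)\|\le\eps$ give
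\[
\sum_vD_t(v)\ip{e_v,Py_t-v}\le\eps^2+\eps\sqrt{\Delta_t}\le\tfrac32\eps^2+\tfrac12\Delta_t .
\]
So $\Psi$ grows by at most $2\eta(\frac32\eps^2-\frac12\Delta_t)+4\eta^2=\eta(7\eps^2-\Delta_t)$. Since $\Psi\ge0$, we get $\sum_t\Delta_t\le7\eps^2T$, and hence $\sum_t\sqrt{\Delta_t}\le3\eps T$.

Fix $h\in\cH_P$. Replacing $h(z_v)$ by $g_v(z_v)$ changes $\MC_T(h)$ by at most $2\sum_t\sqrt{\Delta_t}\le6\eps T$. For each $v$, apply \eqref{eq:step} with step $\eta D_t(v)$ and telescope:
\[
\sum_tD_t(v)\ip{g_v(z_v),y_t-z_v}\le\frac4\eta+2\eta\sum_tD_t(v).
\]
Summing over $v$ gives $\MC_T(h)\le6\eps T+4|V|/\eps^2+2\eps^2T\le9\eps T$.
\end{proof}

\subsection{A Characterization for Linear Tests}

Let $\cM$ be a compact set of $d\times d$ matrices of norm at most $1$, with $\cM=-\cM$. We identify $A\in\cM$ with the test $p\mapsto Ap$ on $\B$.

\begin{definition}[Curl width]
The curl width $k_\cM(\eps)$ is the least rank of an orthogonal projection $P$ such that $\|(I-P)\sk(A)(I-P)\|\le\eps$ for all $A\in\cM$.
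\end{definition}

\begin{theorem}\label{thm:char}
There are absolute constants $c,C>0$ such that, for every $\eps\in(0,\frac12]$:
\begin{enumerate}[label=(\alph*)]
\item If $T\ge(3/\eps)^{k_\cM(\eps)+3}$, then error $20\eps T$ is achievable on $\Hg\cup\cM$.
\item If $T<2^L$ and $k_\cM(\eps)\ge CL^7\log(1/\eps)$, then every forecaster has error at least $c\,\eps^4T/L^{32}$ on $\Hg\cup\cM$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $P$ attain the curl width and put $Q=I-P$. For $A\in\cM$, let $S=PAQ+QA^\top P+\frac12Q(A+A^\top)Q$. This matrix is symmetric, $\|S\|\le2$, and
\[
A=S+(A-QA^\top)P+Q\sk(A)Q .
\]
The fields $g_u(p)=\frac12(Sp+(A-QA^\top)u)$ define a test in $\cH_P$. By Theorem~\ref{thm:particles}, the first two terms contribute error at most $18\eps T$. The third contributes at most $2\eps T$.

(b) We find an average of members of $\cM$ whose curl has high rank. Let $n=C_1L^7$, where the integer constant $C_1$ is large enough that $\sqrt{n/(8\ln4n)}\ge4m$ for all $L$. Let $j=\lceil\log_2(1/\eps)\rceil$. Choose $C$ so that the hypothesis gives $k_\cM(\eps)\ge2nj$.

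Start from $E_0=\R^d$. For $i=1,\dots,nj$, choose $A_i\in\cM$ and unit vectors $u_i,v_i\in E_{i-1}$ that maximize $\rho_i=\ip{\sk(A_i)u_i,v_i}$. Let $E_i=E_{i-1}\cap\{u_i,v_i\}^\perp$. The codimension of $E_{i-1}$ is less than $k_\cM(\eps)$, so $\rho_i\in(\eps,1]$. Maximality and skew-symmetry give $u_i\perp v_i$.

By pigeonhole, there are a number $\rho>\eps/2$ and a set $I$ of $n$ indices with $\rho_i\in(\rho,2\rho]$ for all $i\in I$. Let $F$ be the span of the $2n$ orthonormal vectors $u_i,v_i$ with $i\in I$. Let $\Gamma_i$ be the compression of $\sk(A_i)$ to $F$. Maximality at the first index of $I$ gives $\|\Gamma_i\|\le2\rho$.

Let $\Gamma=\sum_{i\in I}\chi_i\Gamma_i$ with independent uniform signs $\chi_i$. Its nuclear norm satisfies
\[
\E\|\Gamma\|_*\ge2\sum_{i\in I}\E|\ip{\Gamma u_i,v_i}|\ge2\sum_{i\in I}\E\big[\chi_i\ip{\Gamma u_i,v_i}\big]\ge2n\rho .
\]
For $d'\times d'$ matrices $B_i$, the bound for matrix Rademacher series \cite[Theorem~4.1.1]{Tro15} implies $\E\|\sum_i\chi_iB_i\|\le(2\ln(2d')\sum_i\|B_i\|^2)^{1/2}$. Hence $\E\|\Gamma\|\le2\rho\sqrt{2n\ln4n}$.

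Let $\nu$ be the maximum, over all choices of signs, of the number of singular values of $\Gamma$ that are at least $\rho/2$. Then $\|\Gamma\|_*\le n\rho+\nu\|\Gamma\|$ always. Taking expectations gives $\nu\ge\sqrt{n/(8\ln4n)}\ge4m$.

Fix signs that attain $\nu$, and let $\bar A=\frac1n\sum_{i\in I}\chi_iA_i$. Compression does not increase singular values, so $\sk(\bar A)$ has $4m$ singular values that are at least $\eps/(4n)$. The error on $\bar A$ is at most the error on $\cM$. Now apply Theorem~\ref{thm:curl} with $p^\circ=0$ and $\sigma=\eps/(4n)$.
\end{proof}

\begin{corollary}
For a family $(\cM_d)_{d\ge2}$ of such classes, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For all $d$ and $\eps\le\frac12$, error $\eps T$ on $\Hg\cup\cM_d$ is achievable whenever $T\ge\exp(\polylog(d/\eps))$.
\item For all $d$ and $\eps\le\frac12$, we have $k_{\cM_d}(\eps)\le\polylog(d/\eps)$.
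\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:char}(a) shows that (ii) implies (i). Conversely, apply (i) with accuracy $(\eps/d)^b$. It is achieved at some horizon $T<2^L$ with $L=O((b\log(d/\eps))^a)$, where $a$ does not depend on $b$. For a large enough constant $b$, we have $(\eps/d)^b<c\,\eps^4/L^{32}$ for all $d$ and $\eps$. Theorem~\ref{thm:char}(b) then gives $k_{\cM_d}(\eps)<CL^7\log(1/\eps)$.
\end{proof}

\begin{remark}[Scope]
For $\Phi$-regret, the bounds given here leave the exponent between $\eps^{-1/2}$ and $\widetilde O(\eps^{-1})$. With linear losses we treat only the ball, and our results for the simplex and the cube use quadratic losses. For nonlinear tests, the necessary condition of Theorem~\ref{thm:curl} and the sufficient condition of Theorem~\ref{thm:particles} do not match. Finally, our lower bounds concern learning against an adversary. They do not settle the complexity of computing an equilibrium of a known game that resists both linear and proximal deviations.
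\end{remark}

\end{document}
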